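# Bounded-degree neighborhood graphs inherit the low spectrum of the ball walk in high dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider the $r$-neighborhood graph of a uniform Poisson sample from a $\sigma$-expanded set, with fixed interior mean degree $k>1$ and dimension $d\to\infty$. Suppose $r$ is at most a small multiple of $\sigma/\sqrt d$. Suppose also that the diameter (in units of $r$) and the relaxation time of the ball walk are polynomial in $d$. We prove that the giant component, with a small fraction of its vertices removed, has the low eigenvalues of the ball walk and at least its conductance profile, up to dimension-free factors. No removal is needed for eigenvalues below $1/\log^2 n$. For convex sets and $r=o(\sigma/\sqrt d)$ we find the exact factor for eigenvalues tending to zero: it is the average degree of the giant component minus two.

Let $\mathcal C\subset\mathbb R^d$ be compact, let $\Omega=\mathcal C_\sigma=\mathcal C+B(0,\sigma)$, and let $\nu$ be Lebesgue measure. Let $X$ be a Poisson process with intensity
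$$\mu:=k\,\nu|_\Omega/\nu(B(0,r)),\qquad n:=\mu(\Omega).$$
The *neighborhood graph* $G$ joins points of $X$ at distance at most $r$.

Write $W(x,y)=\mathbf 1\{|x-y|\le r\}$, $Wu(x)=\int W(x,y)u(y)\,d\mu(y)$ and $D=W1$. The *speedy ball walk* is $P=D^{-1}W$. It is self-adjoint for the norm $\|u\|^2=\int u^2D\,d\mu$, with energy
$$\mathcal E(u):=\langle u,(I-P)u\rangle=\tfrac12\iint W(x,y)(u(x)-u(y))^2\,d\mu\,d\mu .$$
Let $0=\lambda_1\le\lambda_2\le\cdots$ be the min-max eigenvalues of $I-P$. Let $\mathcal L_\lambda$ be the span of the eigenfunctions with eigenvalue at most $\lambda$. The *conductance profile* is
$$\widetilde\Phi(t):=\inf\big\{\mathcal E(1_{\mathcal S})/\|1_{\mathcal S}\|^2:\ 0<\|1_{\mathcal S}\|^2\le t\|1\|^2\big\}.$$

For an induced subgraph $H$, put $|f|_H^2=\sum_{x\in H}f(x)^2$, and let $\mathcal E_H(f)$ be the sum of $(f(x)-f(y))^2$ over its edges. Write $\lambda_j(H)$ for the eigenvalues of its combinatorial Laplacian, and $\lambda_j^{\rm rw}(H)$ for those of its random walk Laplacian. Finally, define $\zeta\in(0,1)$ and $\bar k$ by
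$$1-\zeta=e^{-k\zeta},\qquad \bar k:=k(2-\zeta).$$
These are the limiting density and average degree of the Erdős–Rényi giant component.

## 1 Spectrum and conductance of the giant component

Green [1] bounds $\widetilde\Phi$ as a step toward controlling the random walk on $G$. We ask how sparse $G$ can be before the ball walk stops describing it. If $k<1$, all components are small, by comparison with a subcritical branching process. We show that every $k>1$ is enough.

**Assumption 1** (Polynomial regime). *The numbers $k>1$ and $\alpha$ are fixed, $d\to\infty$, and*
$$r\le c_k\sigma/\sqrt d,\qquad \operatorname{diam}\Omega\le d^\alpha r,\qquad \lambda_2\ge d^{-\alpha}.$$
*Here $c_k\in(0,1/2]$ is the constant from Lemma 6. One can take $c_k=1/2$ if $k\ge4$.*

**Theorem 1.** *Under Assumption 1, for each $\eta>0$ there are $c,C>0$, depending only on $k,\alpha,\eta$, such that the following hold with probability tending to one.*

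*(a) $G$ has a component $\mathcal G$ with at least $cn$ vertices. Every other component has at most $C\log n$.*

*(b) For all $j$ with $\lambda_j\le1/2$,*
$$c\min\{\lambda_j,\log^{-2}n\}\le\lambda_j(\mathcal G)\le C\lambda_j .$$

*(c) There is an induced subgraph $H\subset\mathcal G$ with $|\mathcal G\setminus H|\le\eta n$ and $c\lambda_j\le\lambda_j(H)\le C\lambda_j$ for all such $j$. Moreover,*
$$\operatorname{cut}_H(S)\ge c\,|S|\,\widetilde\Phi\big(\min\{C|S|/n,\,1/2\}\big)\qquad(S\subset H,\ 1\le|S|\le|H|/2).$$

**Theorem 2.** *Suppose in addition that $\mathcal C$ is convex and $r\sqrt d/\sigma\to0$. Let $\lambda_*\to0$ and $\eta>0$. With probability tending to one, $H$ can be chosen so that, for all $j$ with $\lambda_j\le\lambda_*$,*
$$\big|\lambda_j(H)-(\bar k-2)\lambda_j\big|\le\eta\lambda_j .$$
*If $\lambda_*\log^2n\to0$, the same holds for $\mathcal G$ itself. If $\lambda_*\log^3n\to0$, then also*
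$$\big|\lambda^{\rm rw}_j(\mathcal G)-(1-2/\bar k)\lambda_j\big|\le\eta\lambda_j .$$

Suppose, as in [1], that $\Omega$ is the image of a convex set of diameter $D_K$ under an $L$-Lipschitz volume-preserving bijection. Theorem 1 of [1], which we use only for $r\le\sigma/(2\sqrt d)$, gives $\widetilde\Phi(1/2)\ge cr/(LD_K\sqrt d)$. By Cheeger's inequality, the last two conditions of Assumption 1 then hold whenever $LD_K/r$ is polynomial in $d$. So under the first condition, $H$ has edge expansion at least $cr/(LD_K\sqrt d)$, and
$$1/\lambda_2(\mathcal G)\le C\big(dL^2D_K^2/r^2+\log^2n\big).$$
We expect that dangling paths make the term $\log^2n$ necessary, but do not prove this.

The mixing bound of [2], which grew out of [1], needs $n$ large in terms of $d$ and $r$. In fixed dimension, [3] and [4] treat the spectrum and the mixing time of the giant component, with constants that depend on $d$. In high dimension, Penrose [5] identified the threshold $k=1$ and the density $\zeta$. The spectral and connectivity results of [6, 7, 8] concern spherical or Gaussian models with growing degree. The closest bounded-degree analogue we know is the order of the mixing time of the percolated hypercube [9]. We know of no earlier dimension-free comparison with the ball walk at bounded degree.

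The number $1-2/\bar k$ is the speed of simple random walk on the Poisson Galton–Watson tree [10]. Tree models for high-dimensional conductivity go back to the physics literature [11]. Our proof borrows the removal of traps from work on anchored expansion [12, 13], sprinkling from [14], and a heat kernel argument from [15]. The new step is to sprinkle only against the low spectral subspace of the pruned graph. This subspace is delocalized, so matrix concentration applies even though degrees are bounded.

Fix a small $\epsilon$ with $1/\epsilon$ an integer. Color each point independently, *red* with probability $\epsilon^2$ and *blue* otherwise. A *boundary vertex* of $S\subset X$ is a blue vertex of $S$ with a blue neighbor outside $S$. A *trap* is a connected set $S$ with at most $\epsilon|S|$ boundary vertices.

Let $X_\epsilon$ be the set of vertices in components of size at least $1/\epsilon$. For fixed $M\ge1/\epsilon$, let $O_M\subset X_\epsilon$ be the set of vertices lying in no trap of size at most $M$. Put $N=\lfloor e^{d/200}\rfloor$ and $\Delta=2+\sup_{z\in\Omega}|X\cap B(z,r)|$. All lemmas below use Assumption 1.

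**Lemma 1** (Pruning). *There is a set $O$ of blue vertices, determined by the blue points, such that:*

*(i) Every $S\subset O$ with $|S|\le N$ has at least $\epsilon|S|$ vertices with a neighbor in $O\setminus S$.*

*(ii) W.h.p. $\Delta\le M_*:=C\log n$, and each component of $G\setminus O$ is a trap of size at most $M_*$.*

*(iii) For all $x\in\Omega$, $\mathbb P_x(x\in O_M)\ge c$ and $\mathbb P_x(x\in X_\epsilon\setminus O_M)\le2\epsilon$, with $c$ independent of $M$.*

**Lemma 2** (Local sums). *Fix $R$. For $x\in X$, let $Y_x$ be a quadratic form determined by the positions and colors in the graph ball $B_G(x,R)$, with*
$$|Y_x(u)|\le\Delta^C\sum_{y\in B_G(x,R)}\big(u(y)^2+P^2(u^2)(y)\big).$$
*Then w.h.p., for all $g$ and $u=P^{12}g$,*
$$\Big|\sum_xY_x(u)-\mathbb E\sum_xY_x(u)\Big|\le e^{-cd}\|g\|^2 .$$

If the forms are unchanged by adding a constant to $u$, the error is at most $e^{-cd}\mathcal E(g)$, because $\lambda_2\ge d^{-\alpha}$. In particular, the Mecke formula gives
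$$\sum_{x\in X}(1+\deg x)u(x)^2\le C\|g\|^2,\qquad \mathcal E_G(u)\le2\mathcal E(g).\tag{1}$$
Every $v\in\mathcal L_{1/2}$ has the form $P^{12}g$ with $\|g\|\le C\|v\|$ and $\mathcal E(g)\le C\mathcal E(v)$.

**Lemma 3** (Large traps). *Fix $R$ and $\delta>0$, and then $M$ large enough. W.h.p., for all $v\in\mathcal L_{1/2}$,*
$$\sum(v(x)-v(y))^2\le\delta\,\mathcal E(v),\qquad\sum v(x)^2\le\delta\|v\|^2 .$$
*Both sums run over ordered edges $(x,y)$ with $x$ within graph distance $R$ of $O_M\setminus O$.*

The main estimate extends a function on the graph to a function on $\Omega$.

**Lemma 4** (Extension). *W.h.p. there are an induced subgraph $H\supset O$ and weights $\kappa:\Omega\times O\to[0,\infty)$ such that:*

*(i) $H\setminus O$ is a disjoint union of connected four-vertex sets. Each is assigned to an adjacent vertex of $O$, with at most four assigned to any vertex.*

*(ii) All sums $\sum_x\kappa(z,x)$ and all integrals $\int\kappa(z,x)\,d\mu(z)$ lie in $[c,C]$.*

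*(iii) For $f:H\to\mathbb R$, let $g(z)$ and $s(z)$ be the mean and variance of $f$ under the weights $\kappa(z,\cdot)$, and let $u=P^{12}g$. Then*
$$\mathcal E(g)+\int s\,d\mu+|f-u|_O^2\le C\mathcal E_H(f)+e^{-cd}|f|_O^2 .$$

To identify the constant we pass to a tree. A *local rule* is a function, independent of $d$, of the isomorphism type of a colored graph ball of fixed radius. A *local matrix* is a symmetric matrix $A$ acting on antisymmetric edge functions, of bounded range, whose entries lie in $[-1,1]$ and are given by a local rule. Let $\tau(A)$ be the mean of $A(e,e)$ when $e$ joins the roots of two independent Poisson$(k)$ Galton–Watson trees. Write $\nabla f(x,y)=f(y)-f(x)$.

**Lemma 5** (Tree limit). *Assume the hypotheses of Theorem 2 and let $\lambda\to0$. Let $A$ be a local matrix. Let $0\le\omega_x\le1+\deg x$ be given by a local rule, with mean $\bar\omega$ at the root of the Galton–Watson tree. W.h.p., uniformly over $u=P^{12}g$ and $v\in\mathcal L_\lambda$,*
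$$\langle\nabla u,A\nabla v\rangle=\tau(A)\,\mathcal E(u,v)+o(1)\sqrt{\mathcal E(g)\mathcal E(v)},\qquad\sum_x\omega_xv(x)^2=(\bar\omega/k+o(1))\|v\|^2 .$$

These lemmas are proved in Section 2. We first deduce the theorems.

*Proof of Theorem 1.* Let $\mathcal G$ be the union of the components that meet $O$. By Lemma 1, $O\subset H\subset\mathcal G\subset X_\epsilon$, and all other components have size at most $M_*$. Let $(J,\Lambda)$ stand for either $(H,1)$ or $(\mathcal G,\log^2n)$.

Apply Lemma 2 to the sums of $v^2$ over $O_M$ and over $X_\epsilon\setminus O_M$. Lemma 1(iii) bounds their means, and Lemma 3 passes from $O_M$ to $O$. We get
$$|v|_O^2\ge c\|v\|^2,\qquad|v|^2_{\mathcal G\setminus O}\le3\epsilon\int v^2d\mu\qquad(v\in\mathcal L_{1/2}).$$
Taking $v=1$ gives $|O|\ge cn$ and $|\mathcal G\setminus H|\le3\epsilon n$. Together with (1), the min-max principle gives $\lambda_j(J)\le C\lambda_j$.

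For the lower bounds, we claim that every $h$ satisfies
$$|h|_J^2\le C\Lambda\big(|h|_O^2+\mathcal E_J(h)\big).$$
Indeed, if $S$ is connected and adjacent to $x\in O$, then $h(y)^2\le2h(x)^2+2|S|\mathcal E_{S\cup\{x\}}(h)$ for $y\in S$. For $H$, sum this over the sets in Lemma 4(i). For $\mathcal G$, sum over the components of $\mathcal G\setminus O$, at most $\Delta$ of which touch any $x$.

Take $h=f-u$, with $u$ from Lemma 4, and use (1):
$$|f-u|_J^2\le C\Lambda\big(\mathcal E_J(f)+e^{-cd}|f|_J^2\big).\tag{2}$$
Suppose $\lambda_j(J)\le c/\Lambda$ with $c$ small, and let $f$ lie in the span of the first $j$ eigenvectors of $J$. Then (1) and (2) give $|f|_J\le C\|g\|$. So the linear map $f\mapsto g$ is injective on this span, and $\mathcal E(g)\le C(\lambda_j(J)+e^{-cd})\|g\|^2$. Since $\lambda_2\ge d^{-\alpha}$, this proves $\lambda_j(J)\ge c\min\{\lambda_j,1/\Lambda\}$. In particular $\mathcal G$ is connected.

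For the cut bound, take $f=1_S$ and $b=\operatorname{cut}_H(S)+e^{-cd}|S|$. We may assume that $b/|S|$ is below a small constant. Here $s=g(1-g)$, so the set $\mathcal S=\{g>1/2\}$ satisfies $\int|g-1_{\mathcal S}|\,d\mu\le Cb$. Hence $\mathcal E(1_{\mathcal S})\le Cb$.

Lemma 4(i) gives $|S\cap O|\ge c|S|$ and $|O\setminus S|\ge c|S|$. By Lemma 4(ii), these two sizes are comparable to $\int g\,d\mu$ and $\int(1-g)\,d\mu$. Therefore $c|S|\le\mu(\mathcal S)\le C|S|$ and $\mu(\Omega\setminus\mathcal S)\ge c|S|$. Apply the definition of $\widetilde\Phi$ to $\mathcal S$ or its complement. The term $e^{-cd}|S|$ is absorbed because $\widetilde\Phi(1/2)\ge\lambda_2/2$. $\square$

*Proof of Theorem 2.* Put $\lambda=\sqrt{\lambda_*}$ and
$$\beta:=\zeta(2-\zeta)-2\zeta/k=\zeta(\bar k-2)/k .$$
Below, $\eta_\epsilon$ denotes a quantity that tends to zero with $\epsilon$, uniformly in $M$ and $R$. By Lemma 1(iii), the events that the root of the tree lies in $O_M$ or in $X_\epsilon$ differ from survival with probability at most $\eta_\epsilon$. So Lemmas 3 and 5 give, for $v\in\mathcal L_\lambda$,
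$$|v|_J^2=(\zeta/k\pm\eta_\epsilon)\|v\|^2,\qquad\sum_{x\in\mathcal G}\deg(x)v(x)^2=(\zeta\bar k/k\pm\eta_\epsilon)\|v\|^2.\tag{3}$$

*Upper bound.* For each edge $e$, let $1_e$ be its unit edge function. Let $w_e$ be the minimizer of least norm of $|1_e-\nabla w|^2$, among functions supported within distance $R$ of $e$. Set $w_e=0$ instead if the $(R+1)$-ball of $e$ has more than $R'$ vertices. The operator $T\xi=\sum_e\xi(e)w_e$ has norm bounded in terms of $R$ and $R'$, and
$$A=(I-\nabla T)^*(I-\nabla T)$$
is a local matrix. By Section 4, we can choose $R,R'$ so that $\tau(A)\le\beta+\epsilon$.

For $v\in\mathcal L_\lambda$, let $f=v-T\nabla v$. Then $|f-v|_X=o(\|v\|)$, and
$$\mathcal E_J(f)\le\langle\nabla v,A\nabla v\rangle\le(\beta+2\epsilon)\mathcal E(v).$$
By (3) and min-max, $\lambda_j(J)\le(\bar k-2+\eta_\epsilon)\lambda_j$.

*Lower bound.* Let $Q'=\{x\in O_M:\deg x\le1/\epsilon\}$ and $Q=Q'\cap O$. With a new choice of $R$, define
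$$A=\big(I-\tfrac\epsilon2\nabla_Q\nabla_Q^*\big)^R$$
on the edges of $Q$, and extend it by zero. Define $A'$ from $Q'$ in the same way. Then $0\preceq A,A'\preceq I$, the matrix $A'$ is local, and $\|\nabla^*A\|^2\le1/(\epsilon R)$.

Since $A'$ fixes the kernel of $\nabla_{Q'}^*$, we have $\operatorname{tr}A'\ge|E(Q')|-|Q'|$. Divide by $kn/2$ and use the second part of Lemma 5 with $v=1$. This gives $\tau(A')\ge\beta-\eta_\epsilon$.

Let $j\ge2$ and $\hat\lambda=\lambda_j(J)$, which is comparable to $\lambda_j$ by Theorem 1. Take $f$ in the span of the first $j$ eigenvectors of $J$, with $|f|_J=1$. Let $g,u$ be as in Lemma 4, and let $v$ be the projection of $u$ onto $\mathcal L_\lambda$. Then $\mathcal E(u,v)=\mathcal E(v)$, and
$$\mathcal E(g)+|f-u|_O^2+|\nabla u|^2+|\nabla v|^2\le C\hat\lambda ,$$
with $C$ independent of $R$ and $M$. Positivity of $A$ gives
$$\hat\lambda\ge\langle\nabla f,A\nabla f\rangle\ge2\langle\nabla f,A\nabla v\rangle-\langle\nabla v,A\nabla v\rangle .$$

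Replacing $f$ by $u$ on the right costs at most $2|f-u|_O|\nabla^*A\nabla v|\le CR^{-1/2}\hat\lambda$. The matrix $A-A'$ vanishes on edges farther than $R+1$ from $O_M\setminus O$. So by Lemma 3, replacing $A$ by $A'$ costs at most $C\sqrt\delta\,\hat\lambda$. Lemma 5 now yields
$$\big(1+CR^{-1/2}+C\sqrt\delta+o(1)\big)\hat\lambda\ge(\beta-\eta_\epsilon)\,\mathcal E(v).$$
Choose $R$ large, then $\delta$ small, then $M$ large.

By (2), $|f-u|_J=o(1)$. By (1), $|u-v|_J^2\le C\mathcal E(g)/\lambda=o(1)$. Hence (3) gives $\|v\|^2\ge k/\zeta-\eta_\epsilon$. The map $f\mapsto v$ is thus linear and injective, and min-max gives $\hat\lambda\ge(\bar k-2-\eta_\epsilon)\lambda_j$.

For $\lambda_j^{\rm rw}(\mathcal G)$, run the same arguments, including the comparison in Theorem 1, with $\sum\deg(x)f(x)^2$ in place of $|f|_J^2$. Inequality (1) already covers this norm, (2) loses a factor $\Delta\le C\log n$, and the second half of (3) replaces the first. $\square$

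## 2 Supporting theory

We use the auxiliary results of Section 3, and set $q=d^2$ throughout.

### 2.1 Proof of Lemma 1

Delete the red vertices one at a time. Then, by a fixed measurable rule, keep deleting connected sets $S$ of size at most $N$ in which at most $\epsilon|S|$ vertices have an undeleted neighbor outside $S$. Let $O$ be what remains. Property (i) holds for connected sets, and follows for all sets by adding over components.

At every stage, each component of the deleted set is a trap. This is because each of its boundary vertices was counted when its own piece was deleted. By Lemmas 6 and 7, w.h.p. $\Delta\le M_*$ and no trap has size in $(M_*,e^{d/100}]$. If all components have size at most $M_*$ before a deletion, then the new component has size at most $N(1+\Delta M_*)\le e^{d/100}$. Being a trap, it has size at most $M_*$. This proves (ii).

If $x\in X_\epsilon$, choose a connected set of $1/\epsilon$ vertices containing $x$, without looking at colors. It is all blue with probability at least $1-\epsilon$. In that case $x$ lies in no trap of size below $1/\epsilon$, since such a trap has no boundary vertices. By Lemma 7, larger traps of size at most $M$ contribute at most $Ce^{-c/\epsilon}\le\epsilon$. Finally, $\mathbb P_x(x\in X_\epsilon)\ge1-e^{-\theta}-o(1)$ by (8) and Lemma 6(v). This proves (iii). $\square$

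### 2.2 Proof of Lemma 2

Regard all forms as operators in $g$. By Lemma 6(iv), the positive form $\Sigma_y=u(y)^2+P^2(u^2)(y)$ has trace at most $e^{-cd}$. Jensen's inequality gives $\sum_{y\in X}\Sigma_y\preceq C\Delta I$ and $\int\Sigma_y\,d\mu\preceq CI$.

Adding or deleting a point $z$ changes $F=\sum_xY_x$ by an operator $Z$ with $-B\preceq Z\preceq B$. Here $B=\Delta^C\sum_{y\in B_G(z,2R)}\Sigma_y$, with the ball taken in the larger configuration. It follows that $Z^2\preceq\|B\|B$.

A given $y\in X$ lies in this ball for at most $\Delta^C$ points $z\in X$, and for a set of new points $z$ of measure at most $\Delta^C$. So the operator $V$ of Lemma 8 satisfies
$$\|V\|\le\Delta^Ce^{-cd},\qquad\operatorname{tr}V\le\Delta^C(|X|+n).$$
Apply Lemma 8 to finite-dimensional compressions of $F$ and pass to the limit. By Lemma 6(iii), $(\mathbb E\|F-\mathbb EF\|^{2q})^{1/2q}\le d^Ce^{-cd}$. Markov's inequality finishes the proof. $\square$

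### 2.3 Proof of Lemma 3

Let $p(x,\cdot)$ be the $\mu$-density of $P^{12}(x,\cdot)$. For $z,z'\in\Omega$, apply Lemma 9 to $\phi(x,y)=W(x,y)p(x,z)p(y,z')$, and call the resulting maximum $F(z,z')$.

When $W(x,y)=1$ we have $|z-z'|^2\le3(|x-z|^2+|y-z'|^2+r^2)$. So Lemma 6(iv) bounds $\phi$ by
$$b(z,z')=d^C(e/12)^de^{d/24}\exp\big(-d|z-z'|^2/(72r^2)\big).$$
This kernel is symmetric, and $\int b(z,z')\,d\mu(z')\le d^C(e^{13/12}/4)^{d/2}\le e^{-cd}$.

Let $B(z,z')=\delta\iint\phi\,d\mu\,d\mu+d^Cb(z,z')$ be the bound of Lemma 9. Then $\mathbb E[F;F>2B]\le2^{1-2q}B$ and $\iint B\le Cn$. Hence w.h.p. $\iint F\,\mathbf 1\{F>2B\}\le e^{-d}$.

Write $v=P^{12}g$ with $g\in\mathcal L_{1/2}$. Since $g=Ph$ with $\|h\|\le2\|g\|$, we have $\|g\|_\infty\le C\|g\|$. By Lemma 1(ii), the set $O_M\setminus O$ is covered by disjoint traps with sizes in $(M,M_*]$. So by Jensen's inequality the first sum is at most
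$$\iint F(z,z')(g(z)-g(z'))^2\,d\mu\,d\mu\le4\delta\langle g,(I-P^{25})g\rangle+e^{-cd}\|g\|^2 .$$
After subtracting the mean of $g$, this is at most $C\delta\,\mathcal E(v)$. The second sum is bounded in the same way, with $g(z)^2$ in place of the squared difference. Rescale $\delta$. $\square$

### 2.4 Proof of Lemma 4

**The weights.** Let $m(y)=|O\cap B(y,r)|$ and $U=\{y\in\Omega:m(y)\ge1\}$. Define
$$\kappa(z,x)=\int_U\frac{W(z,y)W(y,x)}{m(y)}\,d\mu(y).$$
The upper bounds in (ii) are immediate, and $\sum_x\kappa(z,x)=\mu(B(z,r)\cap U)$.

To bound this sum below, fix $z$ and put $\phi(x)=W^2(z,x)\mathbf 1\{|x-z|>r/2\}$. Then $\phi\le ke^{-d/32}$, $\int\phi\,d\mu\le k^2$ and $\sum_X\phi\le k\Delta$. Let $F$ be the measure of the set of $y\in B(z,r)$ adjacent to a point of $O_M\setminus B(z,r/2)$.

For each $y$, the number of such points has mean at least $c$ and second moment at most $k+k^2$. Thus $\mathbb EF\ge c_1$, with $c_1>0$ independent of $M$. Changing one point alters $F$ by at most the $\phi$-weight of a graph ball of radius $M+1$. So $V\le\Delta^Ce^{-d/32}$ in Lemma 8, and $F\ge c_1/2$ except with probability $4^{-q}$.

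Passing from $O_M$ to $O$ loses at most $\sum_{O_M\setminus O}\phi$. On the event of Lemma 1(ii), this is bounded by the maximum in Lemma 9. For large $M$, that maximum is at most $c_1/4$ except with probability $4^{-q}$. The function $z\mapsto\mu(B(z,r)\cap U)$ is $kd/r$-Lipschitz. A union bound over an $r/d^2$-net, of size $e^{Cd\log d}$, therefore covers all $z$.

For the integrals, Cauchy–Schwarz gives $\int\kappa(z,x)\,d\mu(z)\ge c/\sum_{x'\in X}W^2(x,x')$. Put $h=W^2(x,\cdot)/k\le1$ and $t=\frac14d\log d$. By Lemma 6(ii),
$$\mu\{th>1\}\le k\big((8\log t)/d\big)^{d/2}\le e^{-t}.$$
Hence $\log\mathbb E\exp(t\sum_Xh)=\int(e^{th}-1)\,d\mu\le2tk+1$. Since $\log n\le Ct$, Chernoff's bound shows that w.h.p. the denominator is at most $C$ for every $x\in X$. This proves (ii).

**Delocalization.** Let $h\ge0$ on $O$ have support of size at most $N$. Applying Lemma 1(i) to the level sets of $h^2$ gives
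$$\epsilon|h|^2\le\sum_{x\in O}\max_{y\in O,\,y\sim x}\big(h(x)^2-h(y)^2\big)_+\le2|h|\,\mathcal E_O(h)^{1/2}.$$
Thus $\mathcal E_O(h)\ge\gamma|h|^2$ with $\gamma=\epsilon^2/4$.

Let $L_O$ be the Laplacian of $O$, and let $h_t=e^{-tL_O}1_x$, which is a probability vector. The last inequality applies to $(h_t-1/N)_+$, so
$$\tfrac{d}{dt}|h_t|^2=-2\mathcal E_O(h_t)\le-2\gamma(|h_t|^2-2/N).$$
Therefore $|h_t|^2\le e^{-2\gamma t}+2/N$. Let $\Pi$ be the spectral projection of $L_O$ onto $[0,\gamma/2]$. Then $\Pi(x,x)\le e^{\gamma t}|h_t|^2$. Taking $e^{2\gamma t}=N$ gives the first of the following bounds, and the second holds by the definition of $\Pi$:
$$\Pi(x,x)\le3N^{-1/2},\qquad|f-\Pi f|_O^2\le2\gamma^{-1}\mathcal E_O(f).\tag{4}$$

**Sprinkling.** Call $x\in O$ *free* if it has at most four red neighbors. Let $H$ consist of $O$ together with all four-vertex components of the red graph that are adjacent to a free vertex. Then (i) holds.

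A *bridge* is an ordered path $(y,z,z',y')$ through all the vertices of a four-vertex red component, with $y,y'\in U$. Define
$$\mathcal B(f)=\sum_{\text{bridges}}\ \sum_{\substack{x\sim y,\ x'\sim y'\\ x,x'\text{ free}}}\frac{(f(x)-f(x'))^2}{m(y)m(y')} .$$
Each vertex and each edge carries bounded total weight in this sum. Hence
$$\mathcal B(f)\le C|f|_O^2,\qquad\mathcal B(f)\le C\mathcal E_H(f).\tag{5}$$
With probability at least $e^{-6k}$, no other red point is adjacent to any of six given points. So the Mecke formula gives $\mathbb E[\mathcal B\mid\text{blue points}]\succeq\epsilon^8e^{-6k}\mathcal K$, where
$$\mathcal K(f)=\iint W(z,z')\sum_{x,x'\in O}\kappa(z,x)\kappa(z',x')(f(x)-f(x'))^2\,d\mu\,d\mu .$$
In particular $\mathcal K(f)\le C|f|_O^2$.

Condition on the blue points, and apply Lemma 8 to $\Pi\mathcal B\Pi$. Changing one red point changes $\mathcal B$ by a matrix $Z$ of bounded norm. It is supported on a set $S$ of at most $\Delta^C$ vertices, all at bounded graph distance from that point. By (4),
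$$(\Pi Z\Pi)^2\preceq C|S|N^{-1/2}\,\Pi1_S\Pi .$$
Summing as in Section 2.2 gives $\|V\|\le\Delta^CN^{-1/2}$. Averaging the moment bound over the blue points, we find that w.h.p. $\Pi\mathcal B\Pi$ is within $e^{-cd}$ of its conditional mean.

Thus $\mathcal K(\Pi f)\le C\mathcal B(\Pi f)+e^{-cd}|f|_O^2$. Use (4) and (5) to remove $\Pi$ from both sides:
$$\mathcal K(f)\le C\mathcal E_H(f)+e^{-cd}|f|_O^2.\tag{6}$$

By (ii), the inner sum in $\mathcal K(f)$ is at least $c\,[(g(z)-g(z'))^2+s(z)+s(z')]$. So (6) bounds the first two terms of (iii). For the third, (ii) gives
$$(f(x)-u(x))^2\le C\!\int\!\kappa(z,x)\big[(f(x)-g(z))^2+(g(z)-u(z))^2+(u(z)-u(x))^2\big]d\mu(z).$$
Sum over $x\in O$. The first term gives at most $C\int s\,d\mu$. The second gives at most $C\|g-u\|^2\le C\mathcal E(g)$. The third is at most $C\mathcal E(g)$, by $\kappa\le W^2$ and Lemma 2. $\square$

### 2.5 Proof of Lemma 5

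Fix $a$, and put $t=ar/(\sigma\sqrt d)$ and $\Omega_a=\mathcal C_{(1-t)\sigma}$. Note that $td\to0$. Let $\mathcal E_a$ be the energy restricted to pairs in $\Omega_a$. We first show that, uniformly in $v\in\mathcal L_\lambda$,
$$\mathcal E_a(v)\ge(1-o(1))\mathcal E(v),\qquad\int_{\Omega_a}v^2d\mu\ge(1-o(1))\int_\Omega v^2d\mu.\tag{7}$$

Let $\psi(x)=(1-t)x+t\operatorname{proj}_{\mathcal C}(x)$. It maps $\Omega$ into $\Omega_a$, and convexity gives
$$(1-t)|x-y|\le|\psi(x)-\psi(y)|\le|x-y|.$$
Therefore $\mathcal E(v\circ\psi)\le(1-t)^{-2d}\mathcal E_a(v)$ and $\int(v\circ\psi)^2d\mu\le(1-t)^{-d}\int_{\Omega_a}v^2d\mu$.

Two points $x,x'\in\Omega$ within $r/(10\sqrt d)$ have a common neighborhood of measure at least $0.2k$. So $(v(x)-v(x'))^2\le C(\Gamma(x)+\Gamma(x'))$, where $\Gamma(x)=\int W(x,y)(v(x)-v(y))^2d\mu(y)$. Increase the parameter of $\psi$ from $0$ to $t$ in $\lceil10a\rceil$ steps, and integrate. This gives $\|v\circ\psi-v\|^2\le C_a\mathcal E(v)$. Since $\|(I-P)v\|^2\le\lambda\mathcal E(v)$,
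$$\mathcal E(v\circ\psi)\ge\mathcal E(v)+2\langle(I-P)v,\,v\circ\psi-v\rangle\ge(1-C_a\sqrt\lambda)\,\mathcal E(v).$$
Both parts of (7) follow.

By Lemma 2 and polarization, it suffices to compute expectations. Let $R$ be the range of $A$. Split each entry $A(e,e')$ equally among the self-avoiding paths of length at most $R+2$ with first edge $e$ and last edge $e'$. By the Mecke formula,
$$\mathbb E\langle\nabla u,A\nabla v\rangle=\sum_{l=1}^{R+2}\int b_l(x_0,\dots,x_l)\,(u(x_1)-u(x_0))(v(x_l)-v(x_{l-1}))\,d\mathbf P .$$
Here $\mathbf P$ is the path measure of the speedy walk started from $D\mu$. The bounded coefficient $b_l$ is the expected share of the path, multiplied by $\prod_{0<i<l}D(x_i)$.

Let $S_i$ be a walk whose steps are uniform in $B(0,r)$. If $x\in\Omega_a$, there is a unit vector $\mathbf n$ with
$$\operatorname{dist}(x+S_i,\mathcal C)^2\le(1-t)^2\sigma^2+2\sigma|\langle\mathbf n,S_i\rangle|+i^2r^2 .$$
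By Chebyshev's inequality, $\mathbb P(x+S_i\notin\Omega)\le4i/(a-i^2)^2$ for $a>i^2$.

Now condition on a last edge that lies in $\Omega_a$ and is longer than $r/2$. Let $d\to\infty$, and then $a\to\infty$. By this estimate, reversibility and Lemma 6(v), $b_l$ converges in conditional mean square to its constant value $\bar b_l$ for the Galton–Watson tree. The convergence is uniform over such edges. The remaining edges carry $o(\mathcal E(v))$ energy: use (7) for edges leaving $\Omega_a$, and the bound $C2^{-d}\mathcal E(v)/\lambda_2$ for short edges. By Cauchy–Schwarz, we may replace $b_l$ by $\bar b_l$.

The term $l=1$ is then $\tau(A)\mathcal E(u,v)$. For $l\ge2$, integrate over $x_l$ first. The result is at most $C\sqrt{\mathcal E(u)}\,\|(I-P)v\|=o(1)\sqrt{\mathcal E(u)\mathcal E(v)}$.

For the vertex sum, $\mathbb E_x\omega_x\to\bar\omega$ and $D(x)\to k$ on $\Omega_a$ in the same double limit. The second part of (7) completes the proof. $\square$

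## 3 Additional lemmas

Let $\mathcal T_x$ be the branching process started at $x$ in which the children of $y$ form a Poisson process of intensity $W(y,\cdot)\mu$. Part (v) below is the exploration argument of [5].

**Lemma 6.** *There are $c_k\in(0,1/2]$ and an integer $l_0$, depending only on $k$, such that the following hold for large $d$.*

*(i) $0.3k\le D\le k$ and $W^{l_0}1\ge2$ on $\Omega$.*

*(ii) $W^2(x,x')\le k\exp(-d|x-x'|^2/(8r^2))$.*

*(iii) $\log n\asymp d\log d$ and $\mathbb Ee^\Delta\le n^C$. Hence $(\mathbb E\Delta^j)^{1/j}\le C(j+\log n)$ for $j\ge1$.*

*(iv) The $\mu$-density of $P^{12}(x,\cdot)$ at $z$ is at most $d^C(e/12)^{d/2}\exp(-d|x-z|^2/(24r^2))$.*

*(v) Add to $X$ a chordless path $x_0,\dots,x_l$, of fixed length $l\ge0$, with pairwise distances above $r/2$. Up to any fixed depth, its neighborhood is uniformly within $o(1)$ in total variation of independent copies of $\mathcal T_{x_i}$ attached to the path. A speedy walk of fixed length that continues a given edge longer than $r/2$ is such a path with probability $1-o(1)$.*

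*Proof.* (i) Let $x\in B(y,\sigma)$ with $y\in\mathcal C$. The walk $x+S_i$, $i\le l$, stays in this ball if $|x-y|\le\sigma/2$. Otherwise it stays in the ball provided the component of each $S_i$ toward $y$ is at least $l^2r^2/\sigma$. After scaling by $\sqrt d/r$, these components converge to a standard Gaussian walk, and the threshold is at most $l^2c_k$.

For $l=1$ and $c_k\le1/2$, the limiting probability exceeds $0.3$. This proves the first claim, and also the second when $k\ge4$. As $c_k\to0$, the probability tends to $\binom{2l}l4^{-l}\ge1/(2\sqrt l)$, by Sparre Andersen's theorem [16, XII.7]. Choose $l_0$ with $k^{l_0}\ge6\sqrt{l_0}$, and then $c_k$ small.

(ii) The intersection of the two balls lies in a ball of radius $(r^2-|x-x'|^2/4)^{1/2}$.

(iii) We have $d^{d/2}\le n\le kd^{\alpha d}$. Cover $\Omega$ by an $r/d$-net of size $n^C$. The balls of radius $r(1+1/d)$ around its points contain Poisson numbers of points, with mean at most $ek$.

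(iv) By Stirling's formula, $\nu(B(0,r))\le(2\pi er^2/d)^{d/2}\le C\sqrt d\,\nu(B(0,r))$. So $P(x,\cdot)$ is at most $C\sqrt d$ times the Gaussian law $N(x,r^2I/d)$. Convolve twelve times.

(v) Explore one ball at a time. Suppose the points found so far are more than $r/2$ apart. By (ii), each earlier ball covers an $O(e^{-d/32})$ fraction of the current one. Likewise, a new point falls within $r/2$ of its parent, or within $r$ of a given other point, with probability $O(e^{-d/32})$. The number of points explored is tight, which gives both claims. $\square$

**Lemma 7.** *Add to $X$ one point, or two adjacent points, called roots. Let $\epsilon$ be small and $j\le e^{d/100}$. The probability that the roots lie in a connected set of size $j$ with at most $2\epsilon j$ boundary vertices is at most $Ce^{-cj}$. Here $c,C$ depend only on $k$.*

*Proof.* Put $\rho=2^{1/l_0}$ and $\varphi=\sum_{i<l_0}\rho^{-i}W^i1$. Then $1\le\varphi\le C$ and $W\varphi\ge\rho\varphi$. So for small $\theta>0$ there is $\theta'>0$ with $W(1-e^{-\theta\varphi})\ge\theta\varphi+\theta'$.

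The functions $h_i(x)=\mathbb E[e^{\theta'|\mathcal T_x|};\text{ height}<i]$ satisfy $h_0=0$ and $h_{i+1}=\exp(\theta'-W(1-h_i))$. By induction $h_i\le e^{-\theta\varphi}$. Hence
$$\mathbb E\big[e^{\theta'|\mathcal T_x|};\ |\mathcal T_x|<\infty\big]\le e^{-\theta}.\tag{8}$$

We count the sets in question by their spanning trees, using the Mecke formula. For two roots we count spanning forests with one tree at each root. By Cayley's formula, the expected number of all such objects with $j$ vertices is at most $j(ek)^j$. If each is weighted by $\prod_ie^{-D(x_i)}$, the total is the probability that the branching processes from the roots have $j$ vertices in all. By (8), this is at most $e^{-\theta'j}$.

Fix a small $\epsilon_0$, and let $2\epsilon\le\epsilon_0$. Order each forest with roots first and parents before children. Call a non-root vertex *crowded* if it lies within $r/2$ of an earlier vertex. There are three cases.

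- Forests with at least $\epsilon_0j$ crowded vertices contribute at most $j(2ek)^j(j2^{-d})^{\epsilon_0j}$.
- Forests with at least $\epsilon_0j$ red non-root vertices contribute at most $j(2ek)^j\epsilon^{2\epsilon_0j}$.
- Otherwise, specify the boundary vertices, in at most $(e/\epsilon_0)^{\epsilon_0j}$ ways. Discard them, along with the roots and the red and crowded vertices. The balls around the remaining vertices contain no further blue points. By Lemma 6(ii), their pairwise overlaps have total measure at most $j^2ke^{-d/32}\le k$. So this event has probability at most $Ce^{4k\epsilon_0j}\prod_ie^{-D(x_i)}$.

The last case contributes at most $C(e/\epsilon_0)^{\epsilon_0j}e^{(4k\epsilon_0-\theta')j}$. Choose $\epsilon_0$ small, and then $\epsilon$ small. $\square$

**Lemma 8** (Efron–Stein inequalities). *Let $Y$ be a marked Poisson process of finite intensity $\mu'$. Let $F(Y)$ be a symmetric matrix whose norm grows at most polynomially in $|Y|$, and put*
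$$V=\sum_{z\in Y}\big(F(Y)-F(Y-z)\big)^2+\int\big(F(Y)-F(Y+z)\big)^2d\mu'(z).$$
*For integers $q\ge1$ and an absolute constant $C$,*
$$\mathbb E\operatorname{tr}(F-\mathbb EF)^{2q}\le(Cq)^q\,\mathbb E\operatorname{tr}V^q .$$
*If $F$ is real, then $\mathbb E(F-\mathbb EF)_+^{2q}\le(Cq)^q\,\mathbb EV_+^q$, where $V_+$ counts only the changes that decrease $F$.*

For functions of independent variables, with one variable resampled at a time, these are [17, Theorem 4.2] and [18, Theorem 2]. To obtain the stated forms, use $m$ independent points, each present with probability $|\mu'|/m$, and let $m\to\infty$.

**Lemma 9.** *Fix $R$ and $\delta>0$, and then $M$ large enough. Let $\phi:\Omega^2\to[0,b]$. For a family of disjoint traps with sizes in $(M,M_*]$, sum $\phi(x,y)$ over the ordered edges with $x$ within distance $R$ of the family. Let $F$ be the maximum of this sum over all such families. Then, with $q=d^2$,*
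$$(\mathbb EF^{2q})^{1/2q}\le\delta\iint\phi W\,d\mu\,d\mu+d^Cb .$$

*Proof.* Suppose $x$ is within distance $R$ of such a trap. Add to the trap a connecting path and the point $y$. For large $M$, the resulting set is of the kind counted in Lemma 7. Hence $\mathbb EF\le Ce^{-cM}\iint\phi W$.

When a point $z$ is added or deleted, discard from an optimal family the traps within distance $R+1$ of $z$. The rest of the family stays admissible, and the loss is at most $M_*\Delta^Cb$. Each edge is lost for at most $M_*\Delta^C$ deletions, and for a set of additions of measure at most $M_*\Delta^C$. So $V_+\le M_*^2\Delta^CbF$.

Write $\|F\|_{2q}$ for the left side of the claim. Lemma 8, Cauchy–Schwarz and Lemma 6(iii) give $\|F\|_{2q}\le\mathbb EF+(d^Cb\|F\|_{2q})^{1/2}$. Hence $\|F\|_{2q}\le2\mathbb EF+d^Cb$. $\square$

## 4 The tree constant

We verify the bound on $\tau(A)$ used in Theorem 2. The calculation is the tree case of the fact that the wired spanning forest has mean degree two [19].

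Let $e$ join the roots of two independent Poisson$(k)$ Galton–Watson trees, with resistances to infinity $\mathcal R_1,\mathcal R_2\in(0,\infty]$. Almost surely, such a tree has finite resistance exactly when it is infinite [19, Chapter 5]. The infimum of $|1_e-\nabla w|^2$ over finitely supported $w$ is
$$\min_{a_1,a_2}\Big\{(1-a_1-a_2)^2+\frac{a_1^2}{\mathcal R_1}+\frac{a_2^2}{\mathcal R_2}\Big\}=\frac1{1+\mathcal R_1+\mathcal R_2}.$$
By dominated convergence, $\tau(A)$ tends to the mean of this quantity as $R'\to\infty$ and then $R\to\infty$.

The quantity is zero if both trees are finite. On the complementary event, which has probability $\zeta(2-\zeta)$, it equals $1-i_1-i_2$, where $i_m=\mathcal R_m/(1+\mathcal R_1+\mathcal R_2)$. Infinite resistances are interpreted by taking limits, and $i_m=0$ when both trees are finite.

The number $i_m$ is the part of the unit current from the $m$th root to infinity that leaves through $e$. At the root of an infinite tree, these parts sum to one. The Mecke formula for the children of the root therefore gives $k\,\mathbb Ei_m=\zeta$. The mean is thus $\zeta(2-\zeta)-2\zeta/k=\beta$.

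## 5 Notation

- "W.h.p." means with probability tending to one as $d\to\infty$.
- Constants $c,C$ may depend on $k$, $\alpha$ and parameters already fixed, but never on $d,r,\sigma$ or $\mathcal C$.
- $\mathbb P_x$ and $\mathbb E_x$ refer to $X$ with a randomly colored point added at $x$.
- $W^2(x,x')=\mu(B(x,r)\cap B(x',r))$.
- $\mathcal E(u,v)$ is the bilinear form of $\mathcal E$, and $\operatorname{cut}_H(S)=\mathcal E_H(1_S)$.
- Vertex sets are identified with the subgraphs they induce. Inner products of edge functions count each edge once.
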